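# Multi-time Scale Markov Games with a Lazy Lower Level: Sharp Smoothing and Polylogarithmic Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a two time-scale zero-sum Markov game, every slow decision is followed by $T$ steps of a fast game, and dynamic programming takes time proportional to $T$. We study $n$-state fast games that are *lazy*: the state stays put with probability at least $\theta$ under all actions. No ergodicity is assumed.

We prove a sharp smoothing law: with normalized rewards, the $k$-th step of value iteration changes the value by $O(n/(\theta k))$. The law extends to the averaged iteration of any sup-norm nonexpansive map of $\mathbb R^n$ with a fixed point. For $n\ge3$, it identifies the worst-case residual of the Krasnosel'skii–Mann iteration with weight $1/2$ as $\Theta(\min\{k^{-1/2},n/k\})$.

We deduce that, for slow discount factor $\gamma$, the countdown of $T$ steps can be replaced by a random clock with $O(n^2\log^3T/(\theta^2(1-\gamma)^2\epsilon^2))$ phases, at a cost of $\epsilon$ in the normalized value. Approximating the lazy two time-scale game thus reduces to approximating ordinary discounted games, with overhead polynomial in $\log T$ and the other parameters. A continuous-time lower level needs no laziness assumption. In discrete time without laziness, approximation is PSPACE-complete.

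**Keywords:** Markov game, multi-time scale, value iteration, nonexpansive map

## 1 Introduction

Hierarchical control models separate rare decisions from frequent ones. In the multi-time scale Markov decision process of Chang, Fard, Marcus and Shayman [6], a slow decision selects a fast control problem, which then runs for $T$ steps. Those authors point out that a large $T$ makes exact solution impractical, and they propose multi-time scale Markov games as a further direction. This paper asks how much a large scale factor really costs in such games.

The standard remedy replaces the fast level by its steady state. This is justified when the fast level forgets its initial state in far fewer than $T$ steps. However, a fast level may have several closed classes, and internal time scales anywhere between $1$ and $T$. The state in which it ends a period can then be worth as much as all the rewards of the period, and the players must time their moves against the deadline.

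We show that, if the fast level has $n$ states and holding probabilities at least $\theta$, the players need only know the remaining time to a modest *relative* precision.

1. **Smoothing** (Theorem 3.1 and Corollary 3.1). With normalized rewards, the values for horizons $k$ and $k+1\le T$ differ by at most $5n/(\theta(k+1))$. The order is optimal. The proof uses no convexity, so it covers simultaneous-move games and general sup-norm nonexpansive maps. The previous general bound has order $k^{-1/2}$ [1] [8].
2. **A small clock** (Theorems 3.2 and 3.3). With a discounted slow level, one random clock with polylogarithmically many phases in $T$ approximates all such games. It also yields nearly optimal strategies for the original game. For $n\ge3$ and $T\ge n^2$, clocks of this form need $\Omega(n^2+\log T)$ phases (Proposition 5.2).
3. **Complexity** (Theorem 3.4). For $T$ in binary, and $1/\theta$, $1/(1-\gamma)$ and $1/\epsilon$ polynomially bounded, approximating the value is polynomially equivalent to approximating an ordinary discounted game. Without laziness it is PSPACE-complete (Proposition 5.3).

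Section 2 describes the model and Section 3 proves the main results. Section 4 compares them with earlier work. Section 5 gives applications and the examples behind the lower bounds, and Section 6 concludes.

## 2 Multi-time Scale Markov Game

### 2.1 Model description

The upper and lower levels have finite state spaces $I$ and $X$, and $n=|X|$. A maximizer and a minimizer have finite action sets, which may depend on the state. Both observe the past and may randomize.

A *period* begins in a state $s=(x,i)\in X\times I$. The players simultaneously choose upper level actions $\lambda$ and $\mu$. We call $\omega=(s,\lambda,\mu)$ the *mode* of the period.

Then $T$ fast steps are played. At lower state $x$, the players simultaneously choose $a$ and $b$. The maximizer receives $R^l(x,a,b,\omega)\in[0,1]$, and the state moves to $y$ with probability $P^l(y|x,a,b,\omega)$. If the period ends in lower state $y$, the next one begins in $s'$ with probability $P^u(s'|y,\omega)$.

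For a slow discount factor $0<\gamma<1$, the normalized payoff is

$$(1-\gamma)\,E\sum_{\nu=0}^{\infty}\gamma^\nu\,\frac1T\,(\text{total reward in period }\nu).$$

With a single player, this contains the discounted model of [6] with no discounting inside a period. Since $P^u$ may depend on $y$, the lower level may also influence the upper level transitions, which is excluded in [6].

The lower level is *turn-based* if at each state and mode one player has only one action. It is *single-controller* if in each mode $P^l$ depends on the actions of only one player.

### 2.2 Optimality equations

Write $\mathrm{val}$ for the value of a matrix game and $\|\cdot\|$ for the sup-norm. For $v\in\mathbb R^X$ and $V\in\mathbb R^{X\times I}$, define

$$F_\omega(v)(x)=\mathop{\mathrm{val}}_{a,b}\Big\{\frac{1-\gamma}{T}R^l(x,a,b,\omega)+\sum_yP^l(y|x,a,b,\omega)v(y)\Big\},$$

$$f_\omega[V](y)=\gamma\sum_{s'}P^u(s'|y,\omega)V(s'),$$

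$$\Theta(V)(x,i)=\mathop{\mathrm{val}}_{\lambda,\mu}\big\{F_\omega^T(f_\omega[V])(x)\big\}.\tag{1}$$

The operator $F_\omega$ is monotone and commutes with the addition of constants, so it is nonexpansive. Hence $\Theta$ is a $\gamma$-contraction. By Shapley's argument [18] [12], the game has a value $V^*\in[0,1]^{X\times I}$, which is the fixed point of $\Theta$.

### 2.3 Laziness

**Assumption 2.1** *There is $\theta\in(0,1)$ such that $P^l(x|x,a,b,\omega)\ge\theta$ for all $x,a,b,\omega$.*

This assumption allows any class structure and arbitrarily small transition probabilities. It gives

$$F_\omega=\theta\,\mathrm{Id}+(1-\theta)N_\omega,$$

where $N_\omega$ is the one-step operator of a game with transition law $(P^l-\theta\,\mathrm{Id})/(1-\theta)$. In particular, $N_\omega$ is also monotone and commutes with constants, so

$$\max_x\,(N_\omega v-N_\omega w)(x)\le\max_x\,(v-w)(x)\quad\text{for all }v,w.\tag{2}$$

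In discrete time laziness is a real restriction, because inserting idle steps changes finite-horizon values. In continuous time it is automatic (Section 5.1).

## 3 Solving Multi-time Scale Markov Games

### 3.1 Smoothing of value iteration

We first work in an abstract setting. Let $\ell_1,\dots,\ell_d$ be linear functionals on $\mathbb R^n$, and put $p(v)=\max_j\ell_j(v)$. Let $N:\mathbb R^n\to\mathbb R^n$ satisfy

$$p(Nv-Nw)\le p(v-w)\quad\text{for all }v,w.\tag{3}$$

Fix $\theta\in(0,1)$, and let $F=\theta\,\mathrm{Id}+(1-\theta)N$ and $v_k=F^kv_0$.

**Theorem 3.1** *Suppose that (3) holds, and that $R\ge0$ and $g\in\mathbb R$ satisfy $p(v_u-v_0)\le R+gu$ for all integers $u\ge0$. Then for every $k\ge0$,*

$$p(v_{k+1}-v_k)\le g+\frac{4dR}{\theta(k+1)}.$$

The proof measures the largest lead that the iterates can still gain over a line of slope $\sigma$. At each step, this lead falls by an amount proportional to the distance from $\sigma$ to the nearest current increment. There are only $d$ increments, so they cannot be close to most slopes.

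**Proof:** Since $p$ is sublinear, $F$ also satisfies (3). Therefore $p(v_{t+u}-v_t)$ is nonincreasing in $t$ for each $u$. Put $M_t=p(v_{t+1}-v_t)$. We may assume that $M_k>g$.

Fix $\sigma\in(g,M_k)$ and define

$$G_t=\max_{u\ge0}\{p(v_{t+u}-v_t)-\sigma u\},\qquad D_t=\{\ell_j(v_{t+1}-v_t):1\le j\le d\}.$$

The maximum is attained because $\sigma>g$, and $0\le G_{t+1}\le G_t\le R$. We claim that

$$G_t-G_{t+1}\ge\theta\,\mathrm{dist}(\sigma,D_t),\qquad 0\le t\le k.\tag{4}$$

Choose $j$ and $u$ with $G_{t+1}=\ell_j(v_{t+1+u}-v_{t+1})-\sigma u$. Put $e=\sigma-\ell_j(v_{t+1}-v_t)$, so that $|e|\ge\mathrm{dist}(\sigma,D_t)$. There are three cases.

*Case 1: $u=0$.* Then $G_{t+1}=0$, while $G_t\ge M_t-\sigma$. Since $M_t\in D_t$ and $M_t\ge M_k>\sigma$, (4) follows.

*Case 2: $u\ge1$ and $e\le0$.* Then

$$G_t\ge\ell_j(v_{t+1+u}-v_t)-\sigma(u+1)=G_{t+1}+|e|.$$

*Case 3: $u\ge1$ and $e>0$.* We have $v_{t+1+u}-v_{t+1}=Fv_{t+u}-Fv_t$, so (3) gives

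$$G_{t+1}\le\theta\big[\ell_j(v_{t+u}-v_t)-\sigma u\big]+(1-\theta)\big[p(v_{t+u}-v_t)-\sigma u\big].$$

The second bracket is at most $G_t$. The first bracket equals

$$\ell_j(v_{t+u}-v_{t+1})-\sigma(u-1)-e\le G_{t+1}-e\le G_t-e.$$

Thus $G_{t+1}\le G_t-\theta e$, and (4) is proved.

Summing (4) over $t$ yields

$$\theta\sum_{t=0}^k\mathrm{dist}(\sigma,D_t)\le R\quad\text{for every }\sigma\in(g,M_k).\tag{5}$$

The points within distance $y$ of $D_t$ form a set of length at most $2dy$. Hence

$$\int_g^{M_k}\mathrm{dist}(\sigma,D_t)\,\mathrm d\sigma\ge\int_0^\infty(M_k-g-2dy)^+\,\mathrm dy=\frac{(M_k-g)^2}{4d}.$$

Integrating (5) gives $\theta(k+1)(M_k-g)^2/(4d)\le R(M_k-g)$, which is the assertion. ∎

From now on, let $K=5n/\theta$.

**Corollary 3.1** *Under Assumption 2.1, for every mode $\omega$, every $f\in[0,1]^X$ and $0\le k<T$,*

$$\|F_\omega^{k+1}f-F_\omega^kf\|\le\frac K{k+1}.$$

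**Proof:** We have $0\le F_\omega^uf\le1+u/T$ for all $u\ge0$. By (2), Theorem 3.1 applies with $d=n$ and $R=1$. Use it once with $p(v)=\max_xv(x)$ and $g=1/T$, and once with $p(v)=\max_x(-v(x))$ and $g=0$. Finally, $1/T\le1/(k+1)$. ∎

Monotonicity is not needed for a bound of this kind.

**Corollary 3.2** *Let $N$ be a sup-norm nonexpansive map of $\mathbb R^n$ with a fixed point within distance $1$ of $v_0$. Then*

$$\|v_{k+1}-v_k\|\le\frac{16n}{\theta(k+1)}.$$

*For $\theta=1/2$, $n\ge3$ and $k\ge1$, the supremum of the left side over all such $N$ and $v_0$ is within absolute constant factors of $\min\{k^{-1/2},n/k\}$.*

**Proof:** The unit ball around the fixed point is invariant. Apply Theorem 3.1 with $p=\|\cdot\|$, $d=2n$, $R=2$ and $g=0$.

For a nonexpansive self-map of a convex set of diameter $D$, it is proved in [8] that $\|v_k-Nv_k\|\le D/\sqrt{\pi k\theta(1-\theta)}$. This gives the other upper bound. The matching example is in Section 5.3. ∎

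### 3.2 Approximation by a random clock

We now replace blocks of steps by phases of random length. Fix a mode and write $F=F_\omega$. For an integer $h\ge1$, let $J_hw$ be the unique solution $v$ of

$$v=F\big((1-1/h)v+w/h\big).\tag{6}$$

This is the value of the fast game when it stops with probability $1/h$ after each step and then pays $w$. It is an ordinary discounted game on $X$ with discount factor $1-1/h$. Equation (6) shows that $J_h$ is nonexpansive and that $J_1=F$.

The following estimate is of a classical type [10] [14]. We include its short proof.

**Lemma 3.1** *For all $w$ and all integers $j\ge0$, $\ \|J_h^jw-F^{jh}w\|\le h\sqrt j\,\|Fw-w\|$.*

**Proof:** Put $\rho=\|Fw-w\|$ and $a_{j,k}=\|J_h^jw-F^kw\|$. We show that

$$a_{j,k}\le\rho\sqrt{(jh-k)^2+(h-1)k}.\tag{7}$$

Nonexpansiveness gives $a_{0,k}\le k\rho$. By (6), $\|J_hw-w\|\le(1-1/h)\|J_hw-w\|+\rho$, so $a_{j,0}\le jh\rho$. For $j,k\ge1$, (6) gives

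$$a_{j,k}\le(1-1/h)\,a_{j,k-1}+a_{j-1,k-1}/h.$$

Consider a random variable equal to $jh-k+1$ with probability $1-1/h$, and to $(j-1)h-k+1$ otherwise. It has mean $jh-k$ and variance $h-1$. Induction on $k$ and Jensen's inequality therefore prove (7). Now take $k=jh$. ∎

A *grid* is a sequence of integers $0=\tau_0<\dots<\tau_C=T$. Put $h_c=\tau_c-\tau_{c-1}$. The *clock* of the grid starts in phase $C$. After each fast step it passes from phase $c$ to phase $c-1$ with probability $1/h_c$, independently of everything else.

The *compressed game* is the game of Section 2.1, except that a period ends when this publicly observed clock reaches $0$. Its values within a period, for terminal reward $f$, are

$$\tilde v_0=f,\qquad \tilde v_c=J_{h_c}\tilde v_{c-1}.$$

Its overall value $\tilde V$ is the fixed point of the $\gamma$-contraction $\tilde\Theta$ obtained by replacing $F_\omega^T$ in (1) with $J_{h_C}\cdots J_{h_1}$.

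Given an integer $m\ge1$, the *standard grid* consists of $T$ and all numbers below $T$ of the forms

$$0,1,\dots,m\qquad\text{and}\qquad 2^r(m+j),\quad r\ge0,\ 1\le j\le m.$$

Put

$$L=1+\lceil\log_2T\rceil,\qquad \eta=KL/\sqrt m.$$

The standard grid has $C\le mL$ phases.

**Theorem 3.2** *Suppose that Assumption 2.1 holds, and use the standard grid. For every mode, every $f\in[0,1]^X$ and every $c$,*

$$\|\tilde v_c-F^{\tau_c}f\|\le\eta.\tag{8}$$

*Moreover, $\|\tilde V-V^*\|\le\eta/(1-\gamma)$. In particular, accuracy $\epsilon\in(0,1)$ is attained with*

$$C=O\Big(\frac{n^2L^3}{\theta^2(1-\gamma)^2\epsilon^2}\Big)$$

*phases, by a clock that depends only on $n,\theta,\gamma,\epsilon$ and $T$.*

**Proof:** Up to time $m$ all phases have length $1$, so there is no error. Divide the other phases into runs. For each $r$, one run consists of the phases of length $2^r$ between times $2^rm$ and $2^{r+1}m$. If the phase ending at $T$ is shortened, it forms a run by itself. There are at most $L$ runs.

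A run that starts at time $t=\tau_c$ has at most $m$ phases, of a common length $h\le t/m$. By Lemma 3.1 and Corollary 3.1, after $j$ of them,

$$\|\tilde v_{c+j}-F^{t+jh}f\|\le\|\tilde v_c-F^tf\|+h\sqrt j\,\frac Kt\le\|\tilde v_c-F^tf\|+\frac K{\sqrt m}.$$

Adding over the runs proves (8).

Taking $f=f_\omega[V^*]$ gives $\|\tilde\Theta V^*-V^*\|\le\eta$, and the contraction property gives the bound on $\tilde V$. For the last claim, take $m=\lceil K^2L^2/((1-\gamma)^2\epsilon^2)\rceil$. ∎

### 3.3 On-line strategies

Playing greedily against approximate values could repeat their error $T$ times in a period. Instead, a player should simulate the clock and correct it occasionally. We describe this for the maximizer. The minimizer is treated in the same way after replacing $R^l$ by $1-R^l$.

Let $\pi$ be a stationary strategy of the compressed game with the standard grid. Define a strategy $\hat\pi$ of the original game as follows.

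- Simulate the clock, starting it in phase $C$ in each period, and act as $\pi$ prescribes.
- When the true remaining time equals some $2^rm<T$, reset the clock to the phase $c$ with $\tau_c=2^rm$.
- If the clock reaches $0$ early, act arbitrarily until the next reset.

The clock is exact during the last $m$ steps. The strategy changes its stationary rule $O(LC)$ times per period.

**Theorem 3.3** *Suppose that Assumption 2.1 holds and that $\pi$ is $\delta$-optimal from every state of the compressed game. Put $\beta=\delta+\eta/(1-\gamma)$. From every initial state $s$ of the original game, $\hat\pi$ guarantees at least*

$$V^*(s)-\frac{7L\beta}{1-\gamma}.$$

**Proof:** Let $W(s)$ be the payoff that $\pi$ guarantees in the compressed game from the start of a period. For a given mode, let $W_c(x)$ be its guarantee from phase $c$ and lower state $x$. These numbers lie in $[0,1]$. They satisfy the Bellman equation of the minimizer's problem against $\pi$. Thus, while the clock runs, the accumulated normalized reward plus $W_c(x)$ is a submartingale against any opponent.

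Let $v_t=F_\omega^t(f_\omega[V^*])$. By Theorem 3.2 and nonexpansiveness,

$$\|W-V^*\|\le\beta,\qquad\|W_c-v_{\tau_c}\|\le\delta+\frac{\gamma\eta}{1-\gamma}+\eta=\beta.\tag{9}$$

Cut the period at the reset times. Consider a segment in which the remaining time falls from $t'$ to $t=2^rm$, where $t<t'\le2t$. Every phase that the clock can visit has length at most $t/m$.

The clock's error is $\tau_c$ minus the true remaining time. It is a martingale that starts at $0$, with variance $h_c-1\le t/m$ per step. Stop it when the segment ends or the clock reaches $0$, and call the stopped value $Z$. Then

$$EZ^2\le t^2/m,\qquad \Pr(|Z|>t/2)\le4/m.$$

If the clock reaches $0$, then $Z\le-t$. So on the event $|Z|\le t/2$ the clock runs through the whole segment and ends in a phase $c$ with $\tau_c=t+Z$. On this event, (9) and Corollary 3.1 give

$$W_c\le v_t+\beta+2K|Z|/t.$$

On the complementary event, we use $W_c\le1$ and the nonnegativity of $v_t$ and of the rewards. If the segment starts at $x$ and ends at $x'$, optional stopping gives

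$$E[\text{reward in the segment}+v_t(x')]\ge v_{t'}(x)-2\beta-\frac{2K}{\sqrt m}-\frac4m.$$

Since $K\ge5$, the loss is at most $2\beta+3K/\sqrt m$. There are at most $L-1$ such segments. By (9), the upper level decision and the final exact segment each lose at most $2\beta$. The total loss is at most $2(L+1)\beta+3\eta\le7L\beta$, so

$$E[\text{reward in the period}+\gamma V^*(s')]\ge V^*(s)-7L\beta.$$

Iterating over the periods completes the proof. ∎

### 3.4 Computational cost

Let the data be rational and let $T$ be written in binary. In this subsection, "polynomial" means polynomial in the input length, $1/\theta$, $1/(1-\gamma)$ and $1/\epsilon$. We use four known facts.

- Comparing the value of a turn-based discounted game with a rational threshold is in $\mathrm{NP}\cap\mathrm{coNP}$. One guesses a pure stationary strategy and solves a linear program, as in [9].
- Single-controller discounted games are solved by linear programming [12].
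- Discounted games with a fixed number of states are solved in polynomial time [13].
- For a sup-norm contraction $H$ of $[0,1]^n$, a point with $\|Hv-v\|\le\xi$ can be found with $O(n^2\log(1/\xi))$ evaluations of $H$ [7].

**Theorem 3.4** *Under Assumption 2.1, computing $V^*$ within $\epsilon$ reduces in polynomial time to approximating polynomially many $n$-state discounted games of the form (6), each to inverse polynomial accuracy. Stationary strategies of that accuracy in these games yield $\epsilon$-optimal strategies. Consequently, $V^*$ can be approximated:*

*(a) in polynomial time with an oracle in $\mathrm{NP}\cap\mathrm{coNP}$, if the lower level is turn-based;*

*(b) in polynomial time, if the lower level is single-controller or $n$ is fixed;*

*(c) in all cases, with polynomially many evaluations of the operators $F_\omega$, other computation not being counted.*

*Conversely, approximating the normalized value of a discounted game with rewards in $[0,1]$ and discount factor in binary reduces to approximating $V^*$ with $\theta=\gamma=1/2$. This reduction preserves turn-based games.*

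**Proof:** Choose $m$ so that $\|\tilde V-V^*\|\le\epsilon/3$. Starting from $0$, iterate $\tilde\Theta$ for $\lceil\ln(3/\epsilon)/(1-\gamma)\rceil$ rounds. Each round needs $C$ discounted games per mode and one matrix game per state.

If each of these is solved and rounded within $\xi$, nonexpansiveness bounds the accumulated error by $(C+1)\xi/(1-\gamma)$. Taking $\xi=\epsilon(1-\gamma)/(3(C+1))$ proves the first claim.

For strategies, let $V$ be the input to the last round. Let $\pi$ combine $\xi$-optimal strategies from the games solved in that round. By induction over the phases, $\pi$ loses $O(C\xi)$ in one period with continuation value $V$. By contraction, it is $\delta$-optimal from every state of the compressed game, with

$$\delta=O\big((C\xi+\|V-\tilde V\|)/(1-\gamma)\big).$$

Run the procedure with $\epsilon$ replaced by a small constant multiple of $\epsilon(1-\gamma)^2/L$, and apply Theorem 3.3.

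Claims (a) and (b) follow from the first three facts. For (c), the right side of (6) is a $(1-1/h)$-contraction of the cube of radius $\|w\|+1$. A point that it moves by at most $\xi/h$ is within $\xi$ of $J_hw$. Since $h\le T$, the fourth fact applies with polynomial cost.

For the converse, let the given discount factor be $\alpha$. Add two absorbing lower states, *win* and *lose*. In the first period there is no reward, and each step is idle with probability $1/2$. A step that is not idle follows the given transition law with probability $\alpha$. Otherwise it goes to *win* with probability equal to the given reward, and to *lose* with the remaining probability.

In all later periods the lower state is frozen, and the reward is $1$ at *win* and $0$ elsewhere. With $T=\lceil2\ln(1/\epsilon)/(1-\alpha)\rceil$, absorption fails with probability at most $\epsilon$. Hence $2V^*$ is within $\epsilon$ of the normalized discounted value. ∎

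## 4 Related Works

The closest results to Theorem 3.1 concern averaged nonexpansive maps. Baillon and Bruck [1] proved the residual bound $O(k^{-1/2})$ in every normed space. Cominetti, Soto and Vaisman [8] obtained the constant quoted above, and Bravo and Cominetti [3] showed that it is sharp. Plane rotations show that finite dimension alone does not improve the order. Theorem 3.1 shows that having finitely many facets does.

Lee and Ryu [15] give the rate $k^{-1/2}$ for relaxed value iteration and $1/k$ for an anchored iteration. Anchoring changes the iterates, so it does not give the finite-horizon values in (1). For sup-norm nonexpansive maps, bounded orbits are known to converge to periodic orbits [16]. Smoothing of order $1/t$ is classical for convex gradient flows in Hilbert space [4]. We know of no earlier bound of order $n/k$ for sup-norm nonexpansive maps or for games.

Lemma 3.1 follows the method of Crandall and Liggett [10] and Kobayashi [14], which Vigeral [20] applied to stochastic games. It suffices by itself when the terminal reward is zero, since the initial residual is then at most $1/T$. In a two time-scale game, the upper level supplies a terminal reward whose residual can be of order one. Theorem 3.1 is what handles that case. Replacing a deadline by random phases appears in Carr [5], and our grid resembles the approximate counter of Morris [17].

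For horizons in binary, Balaji *et al.* [2] proved that the exact problem is EXPTIME-complete even with one player. Tseng [19] obtained logarithmic dependence on the horizon for one player under discounting or termination hypotheses. Horizon-free learning results such as [22] bound the number of episodes and do not address this computational question. For continuous-time games, the methods of Fearnley *et al.* [11] use a number of time intervals that grows at least linearly in the product of the horizon and the largest rate.

## 5 Example Problems

The first two examples are applications. The other three show which features of the results are necessary.

### 5.1 A continuous-time lower level

Consider admission control against hostile traffic, or maintenance against an attacker. Service, failure and repair rates may differ by many orders of magnitude. Let each period have length $1$, and let the lower level have rate matrices $Q(y|x,a,b,\omega)$ with exit rates at most $\bar q$.

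The value of a period with terminal reward $f\in[0,\gamma]^X$ is $u(1)$, where [21]

$$u'=Au,\quad u(0)=f,\qquad (Av)(x)=\mathop{\mathrm{val}}_{a,b}\Big\{(1-\gamma)R^l+\sum_yQ(y|x,a,b,\omega)v(y)\Big\}.$$

For $T\ge2\bar q$, the operator $F=\mathrm{Id}+A/T$ has the form of Section 2.2 and is lazy with $\theta=1/2$.

The map $A$ is $2\bar q$-Lipschitz. Also $\|u'\|\le1+\bar q$, because $0\le u\le1$. One Euler step therefore has error at most $\bar q(1+\bar q)/T^2$. Since $F$ is nonexpansive,

$$\|u(1)-F^Tf\|\le\bar q(1+\bar q)/T.$$

Taking $T=\lceil2(1+\bar q)^2/((1-\gamma)\epsilon)\rceil$ changes the two-level value by at most $\epsilon/2$. Thus the value approximations of Theorems 3.2 and 3.4 apply to every finite continuous-time lower level, with cost polynomial in $\log(2+\bar q)$.

### 5.2 Rolling horizon without an ergodicity coefficient

The undiscounted rolling horizon bound of [6, Proposition 3.2] requires a one-step ergodicity coefficient. Theorem 3.1 gives a bound that needs only laziness and a solution of the average reward equation. Write $\mathrm{sp}(\zeta)=\max\zeta-\min\zeta$.

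**Proposition 5.1** *Let $F$ be the one-step operator of an $n$-state game with holding probabilities at least $\theta$. Suppose that $F\zeta=g+\zeta$ for a vector $\zeta$ and a constant $g$. The stationary rule that always uses an optimal first move of the $h$-step game guarantees long-run average reward at least $g-4n\,\mathrm{sp}(\zeta)/(\theta h)$.*

**Proof:** Let $v_u=F^u0$. Comparison with $\zeta$ gives $\|v_u-gu\|\le\mathrm{sp}(\zeta)$. Apply Theorem 3.1 with $p(v)=\max_x(-v(x))$ and drift $-g$. It gives

$$v_h\ge v_{h-1}+g-\frac{4n\,\mathrm{sp}(\zeta)}{\theta h}.$$

Under the stated rule and against any action, the expected reward plus $v_{h-1}$ at the next state is at least $v_h$ at the current state. Summing over time proves the claim. ∎

### 5.3 A rotating chain

Let $X=\mathbb Z/n\mathbb Z$ with $n\ge3$, with no actions and no running reward. The state advances by one with probability $q$ and otherwise stays. The function $x\mapsto e^{2\pi\mathrm ix/n}$ is an eigenvector of $F$, and its eigenvalue $z$ satisfies

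$$|1-z|=2q\sin(\pi/n)\ge4q/n,\qquad|z|^2=1-4q(1-q)\sin^2(\pi/n).$$

For complex $w$, the real part of $we^{2\pi\mathrm ix/n}$ has sup-norm at least $|w|/2$.

Let $k\ge n^2/40$ and take $q=n^2/(80k)\le1/2$. Then $F=(\mathrm{Id}+N)/2$ for a stochastic matrix $N$, and

$$|1-z|\ge\frac n{20k},\qquad|z|^k\ge\sqrt{1-\pi^2/20}>0.7.\tag{10}$$

For $v_0(x)=\cos(2\pi x/n)$, it follows that $\|v_{k+1}-v_k\|\ge n/(60k)$. If $1\le k<n^2/40$, use a cycle on only $\lfloor\sqrt{40k}\rfloor$ of the states. This gives at least $1/(12\sqrt k)$ and completes the proof of Corollary 3.2.

The factor $1/\theta$ is also needed. For $\theta\le1/2$, take $q=1-\theta$ and $k=\lfloor n^2/(80\theta)\rfloor$. The same estimates give

$$\|v_{k+1}-v_k\|\ge\frac{0.7}n\ge\frac n{120\,\theta(k+1)}.$$

### 5.4 Timing a single move

Call a grid *accurate* if $\|\tilde v_C-F^Tf\|\le1/8$ for every $f\in[0,1]^X$ and every $n$-state lower level that is lazy with $\theta=1/2$. The rotating chain and a three-state timing problem bound its size from below.

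**Proposition 5.2** *If $n\ge3$ and $T\ge n^2$, every accurate grid has*

$$C\ge\max\Big\{\frac{n^2}{40000},\ \frac{\log T}{\log101}\Big\}.$$

**Proof:** For the first bound we may assume $C\le T/2$. Use the chain of (10) with $k=T$ and $f(x)=(1+\cos(2\pi x/n))/2$. By (6), $J_h$ multiplies the eigenvector by $z/(1+(h-1)(1-z))$. Let $\Pi$ be the product of these factors over all phases. Since $\mathrm{Re}(1-z)\ge0$,

$$|\Pi|^{-2}\ge|1-z|^2\sum_c(h_c-1)^2\ge\frac{n^2}{400T^2}\cdot\frac{(T-C)^2}C\ge\frac{n^2}{1600C}.$$

The error is at least $|z^T-\Pi|/4\ge(0.7-40\sqrt C/n)/4$. Accuracy therefore forces $\sqrt C\ge n/200$.

For the second bound, fix $c$ and put $t=10\max\{\tau_{c-1},1\}$. Suppose that $h_c\ge10t$. Use three states, *ready*, *good* and *spent*, with no running reward and with terminal reward $1$ only at *good*. At *ready*, the maximizer may wait or attempt a move to *good*, which succeeds with probability $1/t$. From *good*, the state moves permanently to *spent* with probability $1/t$.

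Attempting the move during the last $t$ steps earns $(1-1/t)^{t-1}\ge1/e$. With the clock, the probability of being at *good* when phase $c$ ends is at most $t/h_c$, because the expected total time at *good* is at most $t$. The probability of entering *good* later is at most $\tau_{c-1}/t$.

So the value with the clock is at most $0.2<1/e-1/8$, contradicting accuracy. Hence $\tau_c\le101\max\{\tau_{c-1},1\}$ for all $c$, and $T\le101^C$. ∎

### 5.5 A deterministic circuit game

The standard simulation of monotone circuits by games shows what happens without laziness.

**Proposition 5.3** *Without Assumption 2.1, with $\gamma=1/2$ and $T$ in binary, approximating $V^*$ within $1/5$ is PSPACE-complete. Hardness holds for deterministic turn-based lower levels.*

**Proof:** Value iteration with a binary step counter and $O(\log T)$ bits per entry uses polynomial space. Its rounding errors add up by nonexpansiveness, so this precision suffices.

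For hardness, represent one step of a polynomial-space machine by a Boolean circuit that fixes halting configurations. Store each bit with its complement to make the circuit monotone. Pad it to be layered, of depth $D$, and identify its input layer with its output layer.

The gates are the lower states. At an OR gate the maximizer chooses an input to move to, and at an AND gate the minimizer does. Let $f$ encode the initial configuration on the output layer and vanish elsewhere. With no running reward, $F^{Dt}f$ on that layer encodes the configuration after $t$ steps.

Take $T=Dt$, where $t$ exceeds the number of configurations, and start at the acceptance bit. Play this game in the first period. In later periods, freeze the lower state $x$ and pay $f(x)$ per step. The value is $1/2$ if the machine accepts and $0$ otherwise. ∎

## 6 Concluding Remarks

For a lazy or continuous-time lower level and a discounted upper level, the scale factor adds only polylogarithmic cost to approximation, beyond that of ordinary discounted games. The reason is that $n$ coordinates cannot sustain rapid change over a long horizon, whether or not the lower level mixes.

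Theorem 3.4 does not give polynomial running time for all games. By its converse part, that would require polynomial-time approximation of discounted games with binary discount factor, which is not known. We have also treated only one deterministic scale factor. With three levels, the operator of a middle period need not be lazy, so Theorem 3.1 cannot simply be applied again.

The quadratic dependence of the clock on $n$ is optimal for clocks of our form. The correct power of $\log T$, which lies between one and three, remains open.

## References

[1] J.-B. Baillon and R. E. Bruck, "The rate of asymptotic regularity is $O(1/\sqrt n)$," in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, Dekker, 1996.

[2] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi, "On the complexity of value iteration," in *Proc. ICALP*, 2019.

[3] M. Bravo and R. Cominetti, "Sharp convergence rates for averaged nonexpansive maps," *Israel J. Math.*, vol. 227, 2018.

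[4] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.

[5] P. Carr, "Randomization and the American put," *Review of Financial Studies*, vol. 11, 1998.

[6] H. S. Chang, P. Fard, S. I. Marcus, and M. Shayman, "Multi-time scale Markov decision processes," TR 2002-6, ISR, Univ. of Maryland, 2002.

[7] X. Chen, Y. Li, and M. Yannakakis, "Computing a fixed point of contraction maps in polynomial queries," in *Proc. STOC*, 2024.

[8] R. Cominetti, J. A. Soto, and J. Vaisman, "On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis," *Israel J. Math.*, vol. 199, 2014.

[9] A. Condon, "The complexity of stochastic games," *Information and Computation*, vol. 96, 1992.

[10] M. G. Crandall and T. M. Liggett, "Generation of semi-groups of nonlinear transformations on general Banach spaces," *Amer. J. Math.*, vol. 93, 1971.

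[11] J. Fearnley, M. Rabe, S. Schewe, and L. Zhang, "Efficient approximation of optimal control for Markov games," arXiv:1011.0397, 2010.

[12] J. Filar and K. Vrieze, *Competitive Markov Decision Processes.* Springer, 1997.

[13] K. A. Hansen, M. Koucký, N. Lauritzen, P. B. Miltersen, and E. P. Tsigaridas, "Exact algorithms for solving stochastic games," in *Proc. STOC*, 2011.

[14] Y. Kobayashi, "Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups," *J. Math. Soc. Japan*, vol. 27, 1975.

[15] J. Lee and E. K. Ryu, "Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes," in *Proc. ICLR*, 2025.

[16] B. Lemmens and R. Nussbaum, *Nonlinear Perron–Frobenius Theory.* Cambridge Univ. Press, 2012.

[17] R. Morris, "Counting large numbers of events in small registers," *Comm. ACM*, vol. 21, 1978.

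[18] L. S. Shapley, "Stochastic games," *Proc. Nat. Acad. Sci.*, vol. 39, 1953.

[19] P. Tseng, "Solving $H$-horizon, stationary Markov decision problems in time proportional to $\log(H)$," *Operations Research Letters*, vol. 9, 1990.

[20] G. Vigeral, "Evolution equations in discrete and continuous time for nonexpansive operators in Banach spaces," *ESAIM: COCV*, vol. 16, 2010.

[21] L. E. Zachrisson, "Markov games," in *Advances in Game Theory*, Princeton Univ. Press, 1964.

[22] Z. Zhang, X. Ji, and S. S. Du, "Horizon-free reinforcement learning in polynomial time: the power of stationary policies," in *Proc. COLT*, 2022.
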